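# Sharp and Size-Free Comparison of High-Order t-SVD Ranks via Singular Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor singular value decomposition (t-SVD) of an order-$d$ tensor depends on a transform fixed in advance, and exact recovery guarantees assume that this choice is right. We determine the cost of a wrong choice. A tensor of t-SVD rank $r$ under the discrete Fourier transform (DFT) lies within relative Frobenius error $\epsilon$ of a tensor of rank $O(r\epsilon^{-2}\log^{2(d-3)}(1/\epsilon))$ under the discrete cosine transform (DCT), and conversely. Between the order-$d$ t-SVD and the third-order t-SVD of the flattened tensor, the same holds with logarithmic exponent $2(d-4)$. The constants depend only on $d$, and both rates are optimal. They follow from one inequality that is sharp for every sequence of singular tube norms. We also show that no other way of flattening improves the power of $\epsilon$.

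## 1 Introduction

The t-SVD models a tensor by transforming modes $3,\dots,d$ and requiring every resulting frontal slice to have low rank (Martin et al., 2013; Kernfeld et al., 2015; Qin et al., 2022). It is widely used to complete videos, hyperspectral images and medical scans. Recently, Anonymous (n.d.) extended scaled gradient descent (ScaledGD) for this model from order three (Wu, 2025) to arbitrary order.

Two decisions precede any such algorithm. One is the transform, usually the DFT or the DCT. The other is whether to keep the high order at all, since modes $3,\dots,d$ can be merged and a third-order method applied. Exact rank is very sensitive to both decisions: a tensor of rank one in one model can have arbitrarily large rank in another. Yet in the fMRI experiment of Anonymous (n.d.), the DFT and DCT versions of ScaledGD differ by 0.01 dB. This suggests a question. *If a tensor has low t-SVD rank in one of these models, how well must it be approximable in the others?*

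For general transforms there is no useful answer. With $N$ frontal slices, a tensor of rank one under the DFT can require rank $(1-\epsilon^2)N$ under the identity transform to reach relative error $\epsilon$.

We show that among the DFT, the DCT and the flattened DFT, the overhead is bounded independently of the dimensions, the incoherence and the condition number. For the DFT against each of the other two, we find its exact order. The proof treats the change of transform as a singular integral acting on matrix-valued sequences.

**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results and outlines their proofs. Section 5 gives two applications, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Related Work

Kernfeld et al. (2015) defined the t-product for general invertible transforms. The DFT and DCT have been compared experimentally (Xu et al., 2019; Lu et al., 2019; Qin et al., 2022), and Zheng et al. (2020) handle high-order data by flattening it to order three. Kilmer et al. (2021) prove that the truncated t-SVD is optimal for a fixed transform, and compare it with the matrix SVD and the higher-order SVD. We know of no earlier size-free comparison of the approximation errors under two of these transforms.

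The closest mathematical results concern the Hilbert transform of matrix-valued functions. It is bounded in the Schatten classes $S_p$ for $1<p<\infty$ (Bourgain, 1986), with constants that diverge as $p\to1$. At $p=1$ it satisfies a weak-type inequality (Randrianantoanina, 1998; Parcet, 2009), and Sukochev et al. (2019) describe the optimal range of operators of this kind. These endpoint results pool the singular values of all slices, so they control an average of the slice ranks. The t-SVD rank is their maximum. Our Lemma 6 gives an endpoint estimate for the $k$-th singular value of each slice. Its proof combines Randrianantoanina's argument with the good-$\lambda$ method of Burkholder & Gundy (1970) and Coifman & Fefferman (1974).

## 3 Notations and Preliminaries

Let $\mathcal X\in\mathbb C^{n_1\times\cdots\times n_d}$ and $N=n_3\cdots n_d$. We regard $\mathcal X$ as the family of its frontal slices $X_t$, where $t=(t_3,\dots,t_d)$ and $0\le t_a<n_a$. A scalar matrix $W$ acts on a family $\mathcal Y=(Y_j)$ of matrices by $(W\mathcal Y)_i=\sum_jW_{ij}Y_j$.

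The singular values of a matrix $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, padded with zeros. Its spectral and nuclear norms are $\|A\|$ and $\|A\|_*$, and $|A|$ is its entrywise modulus. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\asymp_d$ for equality up to factors depending only on $d$. Logarithms are natural unless indicated.

**Definition 1.** For a family $\mathcal Y$, set $\operatorname{rank}\mathcal Y=\max_j\operatorname{rank}Y_j$ and
$$\sigma_l(\mathcal Y)=\Big(\sum_js_l(Y_j)^2\Big)^{1/2},\qquad e_k(\mathcal Y)=\Big(\sum_{l>k}\sigma_l(\mathcal Y)^2\Big)^{1/2},\qquad \|\mathcal Y\|_{2,*}=\Big(\sum_j\|Y_j\|_*^2\Big)^{1/2}.$$

A *transform* is an $N\times N$ unitary matrix $\Phi$. The scale factor often included in $\Phi$ affects neither ranks nor relative errors. The *t-SVD rank* of $\mathcal X$ under $\Phi$ is $\operatorname{rank}(\Phi\mathcal X)$, and $\sigma_l(\Phi\mathcal X)$ is the Frobenius norm of its $l$-th singular tube.

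**Theorem 1** (Kilmer et al., 2021). *The Frobenius distance from $\mathcal X$ to the tensors of t-SVD rank at most $k$ under $\Phi$ is $e_k(\Phi\mathcal X)$.*

This is the matrix Eckart–Young theorem applied to each slice. In particular, $e_k$ is 1-Lipschitz.

**Definition 2** (The three transforms). For $0\le j,t<n$, let
$$(\mathbf F_n)_{jt}=\frac{e^{-2\pi\mathrm ijt/n}}{\sqrt n},\qquad(\mathbf C_n)_{jt}=\sqrt{\frac{2-\delta_{j0}}n}\cos\frac{\pi j(2t+1)}{2n}.$$
Set $\Phi_{\rm DFT}=\bigotimes_{a=3}^d\mathbf F_{n_a}$ and $\Phi_{\rm DCT}=\bigotimes_{a=3}^d\mathbf C_{n_a}$. A *flattening* is a bijection $\tau$ from the slice indices to $\mathbb Z_N$. It defines the third-order transform $(\Phi_\tau)_{ft}=(\mathbf F_N)_{f,\tau(t)}$. We write $\Phi_{\rm flat}$ for the usual choice $\tau(t)=t_3+n_3t_4+n_3n_4t_5+\cdots$.

## 4 Main Results

### 4.1 Problem Formulation

A tensor is described under $\Phi$ and approximated under $\Psi$. Throughout, $(\Phi,\Psi)$ is one of the following pairs, in either order.

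| Pair | Order | Parameter $q$ |
|---|---|---|
| $\Phi_{\rm DFT}$ and $\Phi_{\rm DCT}$ | $d\ge3$ | $d-2$ |
| $\Phi_{\rm DFT}$ and $\Phi_{\rm flat}$ | $d\ge4$ | $d-3$ |

**Definition 3** (Conversion rank). Let $R(r,\epsilon)$ be the least $k$ such that $e_k(\Psi\mathcal X)\le\epsilon\|\mathcal X\|_F$ for every real order-$d$ tensor, of any size, with $\operatorname{rank}(\Phi\mathcal X)\le r$.

Our bounds involve the weight
$$w_q(x)=\Big(1+\frac{\log x}q\Big)^{q-1},\qquad x\ge1.$$

### 4.2 Theoretical Guarantees

The main theorem makes no assumption on the tensor.

**Theorem 2.** *For every tensor $\mathcal X$ and every $k\ge1$,*
$$e_k(\Psi\mathcal X)\le e_k(\Phi\mathcal X)+\frac{C^q}{\sqrt k}\sum_{l=1}^kw_q(k/l)\,\sigma_l(\Phi\mathcal X).\tag{1}$$

Both terms are necessary, whatever the singular tube norms are.

**Theorem 3.** *Let $\sigma_1\ge\dots\ge\sigma_r>0$, with $\sigma_l=0$ for $l>r$, and let $k\ge1$. Let $n\ge16\cdot8^qk$ be divisible by four, and put $N=n^{d-2}$. There is a real tensor $\mathcal X$ of size $rN\times rN\times n\times\cdots\times n$ with $\sigma_l(\Phi\mathcal X)=\sigma_l$ for all $l$ and*
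$$e_k(\Psi\mathcal X)\ge\max\Big\{e_k(\Phi\mathcal X),\ \frac{c^q}{\sqrt k}\sum_{l=1}^kw_q(k/l)\,\sigma_l\Big\}.$$

**Corollary 4.** *For $r\ge1$ and $0<\epsilon\le1/2$,*
$$R(r,\epsilon)\asymp_d\frac r{\epsilon^2}\Big(\log\frac1\epsilon\Big)^{2(q-1)}.\tag{2}$$
*At fixed accuracy the overhead is exponential in the order:* $\frac34(1+c)^qr\le R(r,1/2)\le C^qr$.

Thus changing between the DFT and DCT at order three, or flattening an order-four tensor, costs a factor $\Theta(\epsilon^{-2})$ in rank. Each further mode costs another factor $\log^2(1/\epsilon)$. The tensors that attain (2) have condition number one and incoherent singular vectors. The lower bound therefore applies under the usual hypotheses to ScaledGD, and to any other method that outputs a low-rank tensor under $\Psi$, even when all entries are observed.

One might hope to avoid the cost of flattening by ordering the slices differently. If $n_3,\dots,n_d$ are pairwise coprime, this works perfectly: for $\tau(t)=\sum_at_aN/n_a \bmod N$, the matrix $\Phi_\tau$ is a row permutation of $\Phi_{\rm DFT}$ (Good, 1958). In general it does not.

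**Theorem 5.** *Let $d\ge4$ and let $n_3=\dots=n_d=n$ be an odd prime. There is a real tensor $\mathcal X$ with $\|\mathcal X\|_F=1$ and rank one under $\Phi_{\rm DFT}$ such that every flattening $\tau$ satisfies*
$$\sum_{k\ge0}\frac{e_k(\Phi_\tau\mathcal X)}{\sqrt{k+1}}\ge c(\log\log n)^{1/4}.$$
*Hence no choice of flattenings gives a size-free error bound $O(k^{-1/2-\delta})$ with $\delta>0$.*

### 4.3 Proof Outline

We measure a change of transform by the singular value decay that it guarantees.

**Definition 4.** For a scalar matrix $W$, let $\beta(W)$ be the least constant such that
$$\sigma_k(W\mathcal Y)\le\frac{\beta(W)}k\|\mathcal Y\|_{2,*}$$
for all $k\ge1$ and all families $\mathcal Y$ of matrices of any common size.

The triangle inequality gives $\beta(W)\le\||W|\|$, which loses a factor $\log n_a$ in each mode. The key step removes this loss for a discrete Cauchy kernel. With $\omega=e^{2\pi\mathrm i/n}$ and $\rho=2^{-1/n}$, define
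$$K_{ij}=v(j-i),\qquad v(g)=\frac1n\,\frac{1+\rho\omega^g}{1-\rho\omega^g},\qquad i,j\in\mathbb Z_n.\tag{3}$$

**Lemma 6.** *We have $\beta(K)\le C$, uniformly in $n$.*

Each change of transform splits into $q$ steps that reduce to this kernel.

**Lemma 7.** *There are unitary matrices $W_1,\dots,W_q$ with $\Psi\Phi^*=W_q\cdots W_1$ and $\beta(W_a)\le C$ for all $a$.*

Theorem 2 follows by passing dyadic blocks of singular tubes through these steps. For Theorem 3 we use a tensor whose slices under $\Phi$ have mutually orthogonal singular vectors. Its singular values under $\Psi$ can be read from the entries of $\Psi\Phi^*$, which the next lemma bounds from below.

**Lemma 8.** *Let $n_3=\dots=n_d=n$ be divisible by four. At least $4^{-q}N$ rows $i$ of $W=\Psi\Phi^*$ have distinct columns $j(h)$, indexed by $h\in\{1,\dots,n/4\}^q$, such that*
$$|W_{i,j(h)}|\ge\frac{9^{-q}}{h_1\cdots h_q}.$$

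## 5 Applications

### 5.1 Completion under the Wrong Transform

Suppose that each entry of a real tensor $\mathcal X_\star\ne0$ is observed independently with probability $p$, and let $\mathcal P_\Omega$ set the other entries to zero. Write $n_{(1)}=\max\{n_1,n_2\}$, $n_{(2)}=\min\{n_1,n_2\}$ and $\nu=n_1n_2N\|\mathcal X_\star\|_\infty^2/\|\mathcal X_\star\|_F^2$. The spectral estimate that initializes ScaledGD remains accurate when the transform is misspecified.

**Corollary 9.** *Let $\operatorname{rank}(\Phi\mathcal X_\star)\le r$, $0<\epsilon\le1/2$ and $k=R(r,\epsilon)$. Let $\mathcal X_0$ be a best approximation of $p^{-1}\mathcal P_\Omega(\mathcal X_\star)$ of t-SVD rank at most $k$ under $\Psi$. If*
$$p\ge\frac{C\nu k\log(n_{(1)}N)}{\epsilon^2n_{(2)}},$$
*then $\|\mathcal X_0-\mathcal X_\star\|_F\le2\epsilon\|\mathcal X_\star\|_F$ with probability at least $1-(n_{(1)}N)^{-10}$.*

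### 5.2 Converting Factors

Factors computed under $\Phi$ can be converted to factors under $\Psi$ without forming the tensor. We use the sketch of Tropp et al. (2017) with the same test matrices for all slices, so that sketching commutes with the change of transform.

**Algorithm 1** Conversion of t-SVD factors

**Input:** Factors with $r$ columns such that $(\Phi\mathcal X)_j=L_jR_j^*$, and $k$ with $r\le k\le n_{(2)}/4$.

1. Draw independent standard complex Gaussian matrices $G\in\mathbb C^{n_2\times2k}$ and $G'\in\mathbb C^{4k\times n_1}$.
2. Apply $\Psi\Phi^*$, by fast transforms, to the families $L_j(R_j^*G)$ and $(G'L_j)R_j^*$. Call the results $A_i$ and $B_i$.
3. Compute the orthonormal factor $Q_i$ of a thin QR decomposition of $A_i$.

**Output:** The factors $Q_i$ and $(G'Q_i)^\dagger B_i$ of the slices $(\Psi\widehat{\mathcal X})_i$.

**Corollary 10.** *Algorithm 1 uses $O(Nn_{(1)}k(k+\log N))$ operations. Its possibly complex output has rank at most $2k$ under $\Psi$ and satisfies*
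$$\mathbb E\|\widehat{\mathcal X}-\mathcal X\|_F^2\le C^q\,\frac rk\,w_q(k/r)^2\,\|\mathcal X\|_F^2.$$

## 6 Conclusion

We determined, up to factors $C^q$, how large the t-SVD approximation error can become when the DFT is exchanged for the DCT or the tensor is flattened. The answer does not depend on the size of the tensor. The bounds are worst-case and our constants are large, so they do not account for an agreement as close as 0.01 dB on a particular data set. We leave open whether another flattening can lower the logarithmic exponent in (2).

## References

Anonymous. Fast and provable low-rank high-order tensor completion via scaled gradient descent. Manuscript under review, n.d.

J. Bourgain. Vector-valued singular integrals and the $H^1$–BMO duality. In *Probability Theory and Harmonic Analysis*, Dekker, 1986.

D. L. Burkholder and R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Mathematica*, 124, 1970.

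P. J. Cohen. On homomorphisms of group algebras. *American Journal of Mathematics*, 82, 1960.

R. R. Coifman and C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. *Studia Mathematica*, 51, 1974.

J. W. Cooley and J. W. Tukey. An algorithm for the machine calculation of complex Fourier series. *Mathematics of Computation*, 19, 1965.

I. J. Good. The interaction algorithm and practical Fourier analysis. *Journal of the Royal Statistical Society B*, 20, 1958.

B. Green and T. Sanders. A quantitative version of the idempotent theorem in harmonic analysis. *Annals of Mathematics*, 168, 2008.

E. Kernfeld, M. Kilmer, and S. Aeron. Tensor–tensor products with invertible linear transforms. *Linear Algebra and its Applications*, 485, 2015.

M. Kilmer, L. Horesh, H. Avron, and E. Newman. Tensor-tensor algebra for optimal representation and compression of multiway data. *PNAS*, 118, 2021.

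C. Lu, X. Peng, and Y. Wei. Low-rank tensor completion with a new tensor nuclear norm induced by invertible linear transforms. In *CVPR*, 2019.

C. D. Martin, R. Shafer, and B. LaRue. An order-$p$ tensor factorization with applications in imaging. *SIAM Journal on Scientific Computing*, 35, 2013.

J. Parcet. Pseudo-localization of singular integrals and noncommutative Calderón–Zygmund theory. *Journal of Functional Analysis*, 256, 2009.

W. Qin, H. Wang, F. Zhang, J. Wang, X. Luo, and T. Huang. Low-rank high-order tensor completion with applications in visual data. *IEEE Transactions on Image Processing*, 31, 2022.

N. Randrianantoanina. Hilbert transform associated with finite maximal subdiagonal algebras. *Journal of the Australian Mathematical Society*, 65, 1998.

F. Sukochev, K. Tulenov, and D. Zanin. The optimal range of the Calderón operator and its applications. *Journal of Functional Analysis*, 277, 2019.

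J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM Journal on Matrix Analysis and Applications*, 38, 2017.

T. Wu. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696, 2025.

W.-H. Xu, X.-L. Zhao, and M. Ng. A fast algorithm for cosine transform based tensor singular value decomposition. arXiv:1902.03070, 2019.

Y.-B. Zheng, T.-Z. Huang, X.-L. Zhao, T.-X. Jiang, T.-Y. Ji, and T.-H. Ma. Tensor N-tubal rank and its convex relaxation for low-rank tensor recovery. *Information Sciences*, 532, 2020.

## A Proofs of the Main Results

### A.1 Technical Lemmas

We use the standard inequalities
$$s_{a+b-1}(A+B)\le s_a(A)+s_b(B),\qquad s_k(A)\le\|A\|_*/k.\tag{4}$$
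The weight $w_q$ is nondecreasing, and for $x,y\ge1$,
$$w_q(xy)\le w_q(x)w_q(y),\qquad w_q(\sqrt x)\ge2^{-q}w_q(x),\qquad w_q(x)\le4^{q-1}x^{1/4}.\tag{5}$$
The last bound follows from $1+u\le4e^{u/4}$.

**Lemma 11.** *The following hold.*

*(a) $\beta(W+W')\le2\beta(W)+2\beta(W')$.*

*(b) $\beta(WE)\le\beta(W)\||E|\|$ and $\beta(E)\le\||E|\|$.*

*(c) If $P$ has at most one nonzero entry in each row, then $\beta(PW)\le\|P\|\beta(W)$.*

*(d) $\beta(\bigoplus_aW_a)\le\max_a\beta(W_a)$.*

*Proof.* For (a), use (4) with $a=b=\lceil k/2\rceil$. For (b), the triangle inequality gives $\|E\mathcal Y\|_{2,*}\le\||E|\|\,\|\mathcal Y\|_{2,*}$, and (4) gives $\beta(I)\le1$. For (c), we have $\sigma_k(P\mathcal Z)^2=\sum_j\big(\sum_i|P_{ij}|^2\big)s_k(Z_j)^2\le\|P\|^2\sigma_k(\mathcal Z)^2$. For (d), square the defining inequality and sum over the blocks. □

For $g\in\mathbb Z_n$, let $|g|$ be its cyclic distance from $0$. An *arc* is a set of consecutive residues, possibly all of $\mathbb Z_n$. For an arc $Q$, let $3Q$ be the set of points within distance $|Q|$ of $Q$. For $f\ge0$, let $Mf(i)$ be the largest average of $f$ over an arc containing $i$. The Hardy–Littlewood inequality gives $\|Mf\|_2\le C\|f\|_2$.

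**Lemma 12.** *We have $\|K\|\le4$ and*
$$n|1-\rho\omega^g|\ge(1+|g|)/3.\tag{6}$$
*There is an absolute constant $C_1$ such that, for every arc $Q$, all $i,i',i_0\in Q$ and all $f\ge0$,*
$$\sum_{j\notin3Q}|K_{ij}-K_{i'j}|f_j\le C_1Mf(i_0).\tag{7}$$

*Proof.* Since $v(g)=n^{-1}(1+2\sum_{m\ge1}\rho^m\omega^{gm})$ and $\rho^n=1/2$, the circulant $K$ has eigenvalues $3$ and $4\rho^t$ for $1\le t<n$.

Next, $|1-\rho\omega^g|^2=(1-\rho)^2+4\rho\sin^2(\pi g/n)$. As $1-\rho\ge1/(2n)$ and $\rho\ge1/2$, this is at least $n^{-2}(1/4+8|g|^2)$, which proves (6).

Writing $v(g)=\frac2{n(1-\rho\omega^g)}-\frac1n$ and using (6), we get $|v(g+1)-v(g)|\le C(1+|g|)^{-2}$. Telescoping along $Q$ gives $|K_{ij}-K_{i'j}|\le C|Q|/\operatorname{dist}(j,Q)^2$. For $m\ge0$, the points with $2^m|Q|<\operatorname{dist}(j,Q)\le2^{m+1}|Q|$ lie in an arc of at most $5\cdot2^m|Q|$ points that contains $Q$. They contribute at most $C2^{-m}Mf(i_0)$ to (7). Summing over $m$ completes the proof. □

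The next lemma is a discrete form of the weak-type inequality of Randrianantoanina (1998), and the proof adapts his.

**Lemma 13.** *For every family $\mathcal Y$, every $k\ge1$ and every $\lambda>0$,*
$$\#\{i:s_k((K\mathcal Y)_i)>\lambda\}\le\frac{24}{k\lambda}\sum_j\|Y_j\|_*.$$

*Proof.* From a compact SVD $Y_j=U_j\Sigma_jV_j^*$, form
$$A_j=\begin{bmatrix}U_j\\V_j\end{bmatrix}\Sigma_j\begin{bmatrix}U_j\\V_j\end{bmatrix}^*\succeq0,\qquad\operatorname{tr}A_j=2\|Y_j\|_*.$$
Then $(K\mathcal Y)_i$ is a submatrix of $(K\mathcal A)_i$, so it suffices to bound the singular values of the latter. For $|z|<1$, let
$$G(z)=\frac1n\sum_j\frac{1+z\omega^j}{1-z\omega^j}A_j.$$
We have $(K\mathcal A)_i=G(\rho\omega^{-i})$ and $\operatorname{Re}G:=(G+G^*)/2\succeq0$. Hence $T=G(G+\lambda I)^{-1}$ is analytic in the disc, and
$$\operatorname{Re}T-T^*T=\lambda(G^*+\lambda I)^{-1}(\operatorname{Re}G)(G+\lambda I)^{-1}\succeq0.$$
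Therefore $u:=\operatorname{Re}\operatorname{tr}T\ge\|T\|_F^2$.

Suppose that $s_k(G(z))>\lambda$. On a $k$-dimensional space of vectors $x$ we then have
$$\|(G+\lambda I)x\|\le2\|Gx\|=2\|T(G+\lambda I)x\|.$$
It follows that $s_k(T(z))\ge1/2$, and so $u(z)\ge k/4$.

Write $\operatorname{tr}T(z)=\sum_{m\ge0}a_mz^m$. Since $u\ge0$, Carathéodory's coefficient bound gives $|a_m|\le2u(0)$ for $m\ge1$. Thus
$$\sum_iu(\rho\omega^{-i})=n\operatorname{Re}\sum_{m\ge0}a_{mn}2^{-m}\le3nu(0)\le\frac{3n\operatorname{tr}G(0)}\lambda=\frac6\lambda\sum_j\|Y_j\|_*.$$
Markov's inequality completes the proof. □

### A.2 Proof of Lemma 6

Put $f_j=\|Y_j\|_*$ and $g_k(i)=s_k((K\mathcal Y)_i)$. Fix $\gamma=\min\{1/C_1,\,2^{-18}\}$. For $\lambda>0$, let
$$U=\{g_k>\lambda\},\qquad V=\{g_{4k}>4\lambda,\ Mf\le\gamma k\lambda\}\subseteq U.$$
We claim that
$$|V|\le432\gamma|U|.\tag{8}$$

**Stopping arcs.** We may assume that $V\ne\emptyset$. Then $\sum_jf_j\le n\gamma k\lambda$, so Lemma 13 gives $|U|\le24\gamma n\le n/6$. Bisect $\{0,\dots,n-1\}$ repeatedly, as evenly as possible, and stop at an arc $Q$ as soon as $|Q\cap U|>|Q|/6$. The stopping arcs are disjoint, they cover $U$, and their total size is at most $6|U|$. Each has at least a third of the points of its parent, at which we did not stop. Hence $|Q\cap U|\le|Q|/2$.

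**Estimate on one arc.** Let $Q$ be a stopping arc that contains a point $i_0\in V$. Write $\mathcal Y=\mathcal Y'+\mathcal Y''$, where $\mathcal Y'$ keeps the slices indexed by $3Q$. Let $B=\{i:s_k((K\mathcal Y')_i)>\lambda\}$. By Lemma 13,
$$|B|\le\frac{24}{k\lambda}\cdot3|Q|\,Mf(i_0)\le72\gamma|Q|<|Q|/2.$$
So there is a point $i'\in Q\setminus(U\cup B)$. For $i\in Q\setminus B$, write
$$(K\mathcal Y)_i=(K\mathcal Y')_i-(K\mathcal Y')_{i'}+(K\mathcal Y)_{i'}+\big[(K\mathcal Y'')_i-(K\mathcal Y'')_{i'}\big].$$
Each of the first three terms has $k$-th singular value at most $\lambda$. The same holds for the bracket, because (7) bounds its nuclear norm by $C_1\gamma k\lambda\le k\lambda$. By (4), $g_{4k}(i)\le4\lambda$. Thus $V\cap Q\subseteq B$, and summing over the arcs proves (8).

**Recursion in $k$.** By (8),
$$\#\{g_{4k}>4\lambda\}\le432\gamma\,\#\{g_k>\lambda\}+\#\{Mf>\gamma k\lambda\}.$$
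Integrating against $2\lambda\,d\lambda$ gives
$$\tfrac1{16}\|g_{4k}\|_2^2\le432\gamma\|g_k\|_2^2+(\gamma k)^{-2}\|Mf\|_2^2.$$
Set $b_k=k^2\|g_k\|_2^2$. Since $256\cdot432\gamma\le1/2$, we obtain $b_{4k}\le b_k/2+C\|f\|_2^2$. Also $b_1\le\|K\mathcal Y\|_F^2\le16\|f\|_2^2$. Hence $b_k\le C\|f\|_2^2$ when $k$ is a power of four, and then for all $k$ because $g_k$ is nonincreasing in $k$. This proves the lemma, since $\|g_k\|_2=\sigma_k(K\mathcal Y)$ and $\|f\|_2=\|\mathcal Y\|_{2,*}$. □

### A.3 Proof of Lemma 7

**One mode.** Call an $n\times n$ matrix *exponential* if its entries are $a_in^{-1/2}e^{-2\pi\mathrm i\xi_it/n}$, where $|a_i|\le1$, the $\xi_i$ are real, and $\lfloor\xi_i\rfloor$ takes each value modulo $n$ at most four times. The unitary matrix $\mathbf F_{n,\alpha}$ with $a_i=1$ and $\xi_i=i+\alpha$ is exponential. The matrix $\mathbf C_n$ is a sum of two exponential matrices, with $\xi_i=\pm i/2$.

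Let $A$ and $B$ be exponential, with parameters $(a_i,\xi_i)$ and $(b_j,\zeta_j)$. We claim that $\beta(AB^*)\le C$. We have $(AB^*)_{ij}=a_i\bar b_jD_n(\zeta_j-\xi_i)$, where
$$D_n(x)=\frac1n\sum_{t=0}^{n-1}e^{2\pi\mathrm ixt/n}=\frac{1-e^{2\pi\mathrm ix}}{n(1-e^{2\pi\mathrm ix/n})}.$$
Put $x=\zeta_j-\xi_i$ and $g=\lfloor\zeta_j\rfloor-\lfloor\xi_i\rfloor$, so that $x$ is within $1$ of $g$. Then
$$\Big|D_n(x)-\tfrac12(1-e^{2\pi\mathrm ix})v(g)\Big|\le C\Big(\frac1n+\frac1{(1+|g|)^2}\Big).\tag{9}$$
Indeed, if $|g|\le1$, both terms on the left are bounded, by (6). If $|g|\ge2$, the left side is at most
$$2\Big|\frac1{n(1-e^{2\pi\mathrm ix/n})}-\frac1{n(1-\rho\omega^g)}\Big|+\frac1n.$$
Here $n|1-e^{2\pi\mathrm ix/n}|\ge2|g|$ and $n|e^{2\pi\mathrm ix/n}-\rho\omega^g|\le2\pi+1$, so (9) follows from (6).

Since $e^{2\pi\mathrm ix}=e^{-2\pi\mathrm i\xi_i}e^{2\pi\mathrm i\zeta_j}$, we can write
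$$AB^*=P_1KQ_1^*+P_2KQ_2^*+E.$$
Each of $P_1,P_2,Q_1,Q_2$ has at most one nonzero entry per row and four per column, all of modulus at most one. By (9), the row and column sums of $|E|$ are at most $C$, so $\||E|\|\le C$. Lemmas 6 and 11 prove the claim.

**The DFT and the DCT.** By the claim and Lemma 11(a), $\mathbf C_n\mathbf F_n^*$ and its adjoint have $\beta\le C$. Apply these matrices along the $d-2$ modes in turn. Each step is a direct sum of copies of one of them, so Lemma 11(d) applies.

**The DFT and its flattening.** We use the indexing of Cooley & Tukey (1965). Label row $f$ of $\Phi_{\rm flat}$ by its digits $(f_3,\dots,f_d)$, where $f=\sum_af_an_{a+1}\cdots n_d$ and $0\le f_a<n_a$. Define
$$\alpha_d=0,\qquad\alpha_a=(f_{a+1}+\alpha_{a+1})/n_{a+1}\in[0,1).\tag{10}$$
Then $f\tau(t)/N\equiv\sum_a(f_a+\alpha_a)t_a/n_a\pmod1$, and therefore
$$(\Phi_{\rm flat}\Phi_{\rm DFT}^*)_{fj}=\delta_{f_dj_d}\prod_{a=3}^{d-1}D_{n_a}(j_a-f_a-\alpha_a).\tag{11}$$
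Let $(V_a)_{fj}=D_{n_a}(j_a-f_a-\alpha_a)\prod_{b\ne a}\delta_{f_bj_b}$. Because $\alpha_a$ depends only on $f_{a+1},\dots,f_d$, the matrix (11) equals $V_3\cdots V_{d-1}$, and each $V_a$ is a direct sum of unitary matrices $\mathbf F_{n_a,\alpha}\mathbf F_{n_a}^*$. The claim and Lemma 11(d) give $\beta(V_a)\le C$ and $\beta(V_a^*)\le C$. □

### A.4 Proof of Lemma 8

We verify the assertion for both the rows and the columns of $\Phi_{\rm DCT}\Phi_{\rm DFT}^*$ and of $\Phi_{\rm flat}\Phi_{\rm DFT}^*$.

For odd $i$, summing two geometric series gives
$$|(\mathbf C_n\mathbf F_n^*)_{ij}|=\frac1{\sqrt2\,n}\left|\frac1{\sin\frac{\pi(2j+i)}{2n}}+\frac1{\sin\frac{\pi(2j-i)}{2n}}\right|.$$
If $i<2j\le n$, both sines are positive. When $2j-i=2h-1$, the modulus is then at least $\sqrt2/(2\pi h)\ge1/(9h)$. All values $1\le h\le n/4$ occur in each of the $n/4$ odd rows $i<n/2$, and in each of the $n/4$ columns with $n/4<j\le n/2$. Taking Kronecker products proves the first case.

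For (11), suppose that $n/4\le f_a<3n/4$ for all $a\ge4$. By (10), $\alpha_a\in[1/4,3/4]$ for all $a<d$. If $f_a\equiv j_a+h_a\pmod n$ with $h_a\ge1$, then
$$|D_n(j_a-f_a-\alpha_a)|\ge\frac{\sin\pi\alpha_a}{\pi(h_a+\alpha_a)}\ge\frac1{9h_a}.$$
Take the rows, or the columns, whose digits with $a\ge4$ all lie in $[n/4,n/2)$. They form a fraction $4^{-q}$ of the total. Match them using $f_d=j_d$ and $f_a\equiv j_a+h_a$ for $a<d$, where $1\le h_a\le n/4$. In either case the supposition on $f$ holds, which proves the second case. □

### A.5 Proof of Theorem 2

Let $\beta_0\ge1$ be an absolute bound for the $\beta(W_a)$ in Lemma 7. Since $\sum_{l>m}l^{-2}\le1/m$,
$$e_m(W_a\mathcal Y)\le\beta_0m^{-1/2}\|\mathcal Y\|_{2,*}\qquad(m\ge1).\tag{12}$$
We use the standard interpolation norm
$$\|\mathcal Z\|_{(k)}=\inf_{\mathcal Z=\mathcal A+\mathcal B}\big(\|\mathcal A\|_{2,*}+\sqrt k\,\|\mathcal B\|_F\big).$$
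As $e_k$ is 1-Lipschitz and $W_q$ is unitary, (12) gives
$$e_k(W_q\mathcal Z)\le\beta_0k^{-1/2}\|\mathcal Z\|_{(k)}.\tag{13}$$
If $\operatorname{rank}\mathcal Z\le m$, then $\|\mathcal Z\|_{2,*}\le\sqrt m\|\mathcal Z\|_F$. Hence, for $0<\delta\le1/2$,
$$\|\mathcal Z\|_{(k)}\le\min\{m,k\}^{1/2}\|\mathcal Z\|_F\le m^{1/2-\delta}k^\delta\|\mathcal Z\|_F.\tag{14}$$

**A family of rank $r$.** Let $\operatorname{rank}\mathcal Y\le r$. Split the SVD of each slice of $W_a\mathcal Y$ into the index ranges $[1,r]$ and $(2^{s-1}r,2^sr]$ for $s\ge1$. By (12), this gives
$$W_a\mathcal Y=\sum_{s\ge0}\mathcal Y_s,\qquad\operatorname{rank}\mathcal Y_s\le2^sr,\qquad\|\mathcal Y_s\|_F\le2\beta_02^{-s/2}\|\mathcal Y\|_F.$$
Put $W'=W_{q-1}\cdots W_1$, with $W'=I$ if $q=1$. Repeating the splitting expresses $W'\mathcal Y$ as a sum over tuples of $q-1$ nonnegative integers. A tuple with sum $s$ contributes a family of rank at most $2^sr$ and Frobenius norm at most $(2\beta_0)^{q-1}2^{-s/2}\|\mathcal Y\|_F$. By (14),
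$$\|W'\mathcal Y\|_{(k)}\le\Big(\frac kr\Big)^\delta\Big(\frac{2\beta_0}{1-2^{-\delta}}\Big)^{q-1}\sqrt r\,\|\mathcal Y\|_F.$$
For $r\le k$, choose $\delta=\frac12\big(1+\frac{\log(k/r)}q\big)^{-1}$. Then $(k/r)^\delta\le e^{q/2}$ and $1-2^{-\delta}\ge\delta/2$, so
$$\|W'\mathcal Y\|_{(k)}\le C^qw_q(k/r)\sqrt r\,\|\mathcal Y\|_F.\tag{15}$$

**A general tensor.** Write $\sigma_l=\sigma_l(\Phi\mathcal X)$. For $m\ge0$ with $2^m\le k$, let $\mathcal Y^{(m)}$ collect the SVD terms of $\Phi\mathcal X$ whose indices satisfy $2^m\le l<2^{m+1}$ and $l\le k$. The remaining terms have Frobenius norm $e_k(\Phi\mathcal X)$. We have $\operatorname{rank}\mathcal Y^{(m)}\le2^m$ and
$$2^{m/2}\|\mathcal Y^{(m)}\|_F\le2^m\sigma_{2^m}\le2\sum_{2^{m-1}<l\le2^m}\sigma_l.$$
By (13), (15) and the triangle inequality for $\|\cdot\|_{(k)}$,
$$e_k(\Psi\mathcal X)\le e_k(\Phi\mathcal X)+\frac{C^q}{\sqrt k}\sum_{m:\,2^m\le k}w_q(k/2^m)\sum_{2^{m-1}<l\le2^m}\sigma_l.$$
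Since $w_q(k/2^m)\le w_q(k/l)$ in the inner sum, (1) follows. □

### A.6 Proof of Theorem 3

**Construction.** Let $u_j$ be the columns of $\Phi^*$, let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, and define $\mathcal X$ by
$$(\Phi\mathcal X)_j=N^{-1/2}\,u_ju_j^*\otimes\Sigma.\tag{16}$$
Then $\sigma_l(\Phi\mathcal X)=\sigma_l$. The slices $X_t=N^{-1/2}\sum_ju_j(t)\,u_ju_j^*\otimes\Sigma$ are real, because the set $\{u_j\}$ is closed under conjugation for each of our transforms.

Put $W=\Psi\Phi^*$. As the $u_j$ are orthonormal, the singular values of $(\Psi\mathcal X)_i$ are the numbers
$$N^{-1/2}|W_{ij}|\,\sigma_l,\qquad\text{for all }j\text{ and }l\le r.\tag{17}$$
Removing $k$ of them removes at most $k$ for each $j$. Hence
$$e_k(\Psi\mathcal X)^2\ge N^{-1}\sum_{i,j}|W_{ij}|^2\sum_{l>k}\sigma_l^2=e_k(\Phi\mathcal X)^2.$$

**Counting.** For $T\ge1$, we claim that
$$\#\{h\in\mathbb Z_{\ge1}^q:h_1\cdots h_q\le T\}\ge4^{-q}\,T\,w_q(T).\tag{18}$$
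Let $L=\lfloor\log_2T\rfloor$. Consider the disjoint boxes $\prod_a(2^{m_a-1},2^{m_a}]$, where the $m_a$ are nonnegative integers with sum $L$. Each contains at least $2^{L-q}\ge2^{-q-1}T$ integer points, all of which are counted in (18). The number of boxes is
$$\binom{L+q-1}{q-1}\ge(1+L/q)^{q-1}\ge2^{1-q}w_q(T),$$
which proves (18).

Now put $S=\sum_{l\le k}w_q(k/l)\sigma_l$ and $\lambda=S/(4\cdot8^qk)$. By (5), the indices $l\le k$ with $\sigma_l<\lambda\sqrt{k/l}$ contribute at most
$$4^{q-1}\lambda\sum_{l\le k}(k/l)^{3/4}\le4^q\lambda k\le S/2$$
to $S$. Every other $l\le k$ satisfies $\sigma_l/\lambda\ge1$ and $w_q(\sigma_l/\lambda)\ge2^{-q}w_q(k/l)$. By (18), the number of pairs $(l,h)$ with $h_1\cdots h_q\le\sigma_l/\lambda$ is therefore at least $8^{-q}S/(2\lambda)=2k$. In each such pair, $h_a\le S/\lambda\le n/4$ for all $a$.

By Lemma 8 and (17), at least $4^{-q}N$ slices of $\Psi\mathcal X$ have $2k$ singular values of size at least $N^{-1/2}9^{-q}\lambda$. Thus
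$$e_k(\Psi\mathcal X)\ge18^{-q}\sqrt k\,\lambda=\frac{144^{-q}}4\cdot\frac S{\sqrt k}.\qquad\square$$

### A.7 Proof of Corollary 4

Let $\operatorname{rank}(\Phi\mathcal X)\le r\le k$. By (5), $\sum_{l\le r}w_q(k/l)^2\le2\cdot16^{q-1}r\,w_q(k/r)^2$. Theorem 2 and the Cauchy–Schwarz inequality give
$$e_k(\Psi\mathcal X)\le C^q\sqrt{r/k}\;w_q(k/r)\,\|\mathcal X\|_F.\tag{19}$$
Theorem 3 with $\Sigma=r^{-1/2}I_r$ gives a tensor satisfying the reverse inequality, with $c^q$ in place of $C^q$. For $k<r$ it gives $e_k(\Psi\mathcal X)^2\ge1-k/r$, so $R(r,\epsilon)\ge3r/4$. Solving these bounds for $k$ proves (2). By (5), the right side of (19) is at most $C^q(r/k)^{1/4}\|\mathcal X\|_F$, so $R(r,1/2)\le C^qr$.

For the exponential lower bound, take $n_3=\dots=n_d=8$. Apart from zero entries, a row of $\Phi_{\rm DCT}\Phi_{\rm DFT}^*$ or of (11) is a Kronecker product of $q$ unit vectors. Choose the row uniformly at random. By Section A.4, there are $q$ independent events of probability $1/4$, each depending on one digit of the row, on which the corresponding factor has two entries of modulus at least $1/18$. The fourth powers of the moduli of such a factor sum to at most $1-18^{-2}$. Hence
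$$N^{-1}\sum_{i,j}|W_{ij}|^4\le(1-c)^q,$$
and this sum is the same for $W$ and $W^*$.

Use (16) with $\Sigma=r^{-1/2}I_r$. By (17) and Cauchy–Schwarz,
$$1-e_k(\Psi\mathcal X)^2\le\frac k{rN}\sum_i\max_j|W_{ij}|^2\le\frac kr(1-c)^{q/2}.$$
Error at most $1/2$ therefore requires $k\ge\frac34(1-c)^{-q/2}r$. □

### A.8 Proof of Theorem 5

For a function $\varphi$ on a finite abelian group, let $\|\varphi\|_A=\sum_\chi|\mathbb E_x\varphi(x)\overline{\chi(x)}|$, where $\chi$ runs over the characters. Green & Sanders (2008) prove that an integer-valued $\varphi$ is a sum of at most $\exp\exp(C\|\varphi\|_A^4)$ functions $\pm1_Z$, where each $Z$ is a coset of a subgroup. Following an idea of Cohen (1960), we apply this to the graph
$$\Gamma=\{(t,\tau(t))\}\subseteq\mathbb Z_n^{d-2}\times\mathbb Z_N.$$

Take $\mathcal X$ from (16), with $\Phi=\Phi_{\rm DFT}$, $r=1$ and $\sigma_1=1$. Put $W=\Phi_\tau\Phi_{\rm DFT}^*$. The Fourier coefficients of $1_\Gamma$ have moduli $|W_{ij}|/N$. By (17) and Cauchy–Schwarz,
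$$\|1_\Gamma\|_A=\frac1{\sqrt N}\sum_i\|(\Phi_\tau\mathcal X)_i\|_*\le\sum_l\sigma_l(\Phi_\tau\mathcal X)\le C\sum_{k\ge0}\frac{e_k(\Phi_\tau\mathcal X)}{\sqrt{k+1}}.$$
The last step uses $\sigma_l\le\sqrt{2/l}\;e_{\lfloor l/2\rfloor}$. It remains to show that $1_\Gamma$ is not a signed sum of at most $n/2$ coset indicators.

Suppose that it is. Merge equal cosets, discard those with coefficient zero, and let $Z=z+H$ be a largest remaining coset. The order of the ambient group is a power of the prime $n$, so every other coset meets $Z$ in at most $|Z|/n$ points. At least half of $Z$ therefore lies in no other coset, and hence lies in $\Gamma$.

Both coordinate projections are injective on $\Gamma$. If either had a nontrivial kernel on $H$, we would have $|Z\cap\Gamma|\le|Z|/n<|Z|/2$. Thus $H$ embeds in both $\mathbb Z_n^{d-2}$ and $\mathbb Z_N$. It is cyclic and its exponent divides $n$, so $|H|\le n$. The cosets cover $\Gamma$, which gives $N\le n^2/2$. This contradicts $N=n^{d-2}\ge n^2$. □

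### A.9 Proofs of Corollaries 9 and 10

**Corollary 9.** Let $\mathcal E=\Psi(p^{-1}\mathcal P_\Omega(\mathcal X_\star)-\mathcal X_\star)$. Each slice $E_i$ is a sum of independent centered matrices of norm at most $a=\|\mathcal X_\star\|_\infty/p$. Since the rows of $\Psi$ are unit vectors, $\|\mathbb EE_iE_i^*\|$ and $\|\mathbb EE_i^*E_i\|$ are at most $b=n_{(1)}\|\mathcal X_\star\|_\infty^2/p$. The matrix Bernstein inequality (Tropp, 2012) states that
$$\mathbb P(\|E_i\|\ge x)\le(n_1+n_2)\exp\Big(-\frac{x^2}{2b+2ax/3}\Big).$$
The hypothesis implies $p\ge\log(n_{(1)}N)/n_{(1)}$. So, with the stated probability,
$$\max_i\|E_i\|\le C\|\mathcal X_\star\|_\infty\sqrt{n_{(1)}\log(n_{(1)}N)/p}.$$

Let $B$ and $A_k$ be best rank-$k$ approximations of matrices $A+E$ and $A$, respectively. Expanding $\|B-A-E\|_F^2\le\|A_k-A-E\|_F^2$ and using $\operatorname{rank}(B-A_k)\le2k$ gives
$$\|B-A\|_F^2-\|A_k-A\|_F^2\le2\sqrt{2k}\,\|E\|\big(\|B-A\|_F+\|A_k-A\|_F\big).$$
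Thus $\|B-A\|_F\le\|A_k-A\|_F+2\sqrt{2k}\|E\|$. Applying this to every slice yields
$$\|\mathcal X_0-\mathcal X_\star\|_F\le e_k(\Psi\mathcal X_\star)+2\sqrt{2kN}\max_i\|E_i\|.$$
By the choice of $k$ and $p$, each term is at most $\epsilon\|\mathcal X_\star\|_F$. □

**Corollary 10.** Put $Z_i=(\Psi\mathcal X)_i$. By linearity, $A_i=Z_iG$ and $B_i=G'Z_i$. For complex Gaussian sketches of sizes $2k$ and $4k$, Tropp et al. (2017, Theorem 4.3) give
$$\mathbb E\|Z_i-Q_i(G'Q_i)^\dagger B_i\|_F^2\le4\sum_{l>k}s_l(Z_i)^2.$$
Summing over $i$ and applying (19) proves the error bound. The transforms cost $O(n_{(1)}kN\log N)$ operations, and the remaining steps cost $O(n_{(1)}k^2)$ per slice. □
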